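\documentclass[11pt]{article}
\usepackage[lmargin=1in,rmargin=1in,bmargin=1.25in,tmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Up}{\operatorname{Up}}
\newcommand{\risk}{\mathsf{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Dimension-Free Concentration of the Distance to a $k$-CNF\\ and Sharp Thresholds for Evasion Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about evasion attacks is how their success probability grows with the number of bits the adversary may flip. Concentration of measure confines the transition from failure to success to a window of $O(\sqrt n)$ flips, which says nothing about the logarithmic budgets at which robust learning is feasible. Our main result is a concentration inequality that applies at every scale. For every satisfiable $k$-CNF formula and every product distribution, if the Hamming distance from a random point to the nearest satisfying assignment has mean $m$, then it has variance $O(mk\log 2k)$ and Bernstein-type tails. The bound does not depend on the dimension, the number of clauses or the biases, and it is optimal up to the factor $\log 2k$. It follows that the robust risk of a decision list has a sharp threshold in the adversary's budget. Our second result is that robust learning itself is all-or-nothing. There is a constant $\gamma_k\sim\log k$ such that, under the uniform distribution and against $\log n$ bit flips, for every $\eta>0$, $k$-decision lists can be learned to vanishing robust risk from $n^{\gamma_k+\eta}$ examples, while with $n^{\gamma_k-\eta}$ examples every learner has worst-case robust risk $1-o(1)$.
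\end{abstract}

\section{Introduction}

In an evasion attack, an adversary receives a random test point and modifies it so that a trained classifier errs. We study the \emph{exact-in-the-ball} (or \emph{error region}) notion of robustness \cite{DMM18,GKKW21} on the Boolean hypercube. An attack with budget $\rho$ succeeds when the test point is within Hamming distance $\rho$ of a point where the hypothesis and the ground truth disagree. As a function of $\rho$, the robust risk is thus the distribution function of the distance from a random point to the error region.

This distance has been studied at two scales. Under a product distribution, the distance to any set has fluctuations $O(\sqrt n)$, which explains why attacks with budget of order $\sqrt n$ succeed against every classifier with constant error \cite{DMM18,MDM19}. Learning takes place at a much smaller scale. Gourdeau, Kanade, Kwiatkowska and Worrell \cite{GKKW21,GKKW22} showed that decision lists can be learned from polynomially many examples against $\log n$ flips, but not against $\omega(\log n)$ flips. Their positive result comes from an isoperimetric theorem: if a $k$-CNF formula has polynomially small probability, with a large enough exponent, then few points are within $\log n$ flips of satisfying it.

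These results leave open whether the budget has a sharp critical value at the logarithmic scale, where a window of width $\sqrt n$ carries no information. We show that it does, and we use this to identify the exponent of the sample complexity of robustly learning decision lists.

\subsection{Our Contributions}

\textbf{A Concentration Inequality for $k$-CNF Formulas:}
Let $d$ be the distance from a point drawn from any product distribution to the satisfying assignments of any satisfiable $k$-CNF, and let $m=\E d$. With $\kappa=4k\ln(3k)$, we prove (Theorem~\ref{thm:main}) that $\Var(d)\le 2\kappa m$ and
\[
\Pr(d\le m-t)\le \exp\Big(-\frac{t^2}{8\kappa m}\Big),\qquad
\Pr(d\ge m+t)\le \exp\Big(-\frac{t^2}{16\kappa m+8\kappa t}\Big).
\]
No assumption is made on monotonicity or on how the clauses overlap. The variance can be as large as $\Omega(km)$ (Theorem~\ref{thm:window}). The inequality extends to unions of $k$-CNFs and to weakly dependent log-Lipschitz distributions.

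\textbf{A Sharp Threshold in the Adversary's Budget:}
For fixed $k$, any two distinct $k$-decision lists have a critical budget $m$ such that their robust risk under the uniform distribution rises from $0.01$ to $0.99$ within $O(\sqrt{m+1})$ flips of $m$ (Theorem~\ref{thm:risk}). For constant-depth circuits of polynomial size, the same holds with an extra polylogarithmic factor.

\textbf{The Sample Complexity Exponent:}
For $k$-decision lists, the uniform distribution and $\rho=\log n$, the bounds of \cite{GKKW22} place the sample complexity between $n^{2-o(1)}$ and $n^{2^{O(k^2)}}$. We show that it is $n^{\gamma_k+o(1)}$ for all fixed accuracy and confidence parameters in $(0,1)$, and more generally $2^{(\gamma_k+o(1))\rho}$ whenever $\log\log n\ll\rho\ll n$ (Theorem~\ref{thm:sample}). The constant $\gamma_k$ is given by an extremal problem on $k$-CNFs and satisfies $\gamma_k=\log k+O(\log\log 4k)$. The exponent $2$ in the lower bound of \cite{GKKW22} is exact for $k=1$ and for no larger $k$.

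\subsection{Related Work}

The closest work is the isoperimetric theorem of \cite{GKKW22}; see also \cite{G23}. In the opposite direction, Hirsch \cite{Hirsch} showed that a $k$-CNF satisfied by a $\delta\le1/2$ fraction of the cube can be satisfied by fixing $O_k(\log(1/\delta))$ variables. Together these locate the critical budget up to a factor depending on $k$. Diochnos, Mahloujifar and Mahmoody \cite{DMM18} analysed monotone conjunctions, for which the distance is governed by binomial variables. We know of no earlier concentration bound for general $k$-CNFs at the scale $m=O(\log n)$. Our setting differs from that of threshold results for random formulas \cite{Friedgut}: here the formula is arbitrary and the assignment is random.

The usual way to replace $\sqrt n$ by $\sqrt m$ is through Talagrand's inequality for certifiable functions \cite{Tal95} or through self-bounding functions \cite{BLM13}. Their hypotheses fail here in both directions. At the satisfying assignment of a conjunction of $n$ literals, the distance is $0$ and all $n$ flips increase it. Next, for $k\ge3$, put a variable on each non-root node of a complete $(k-1)$-ary tree of depth $\ell$, and require the root and every true internal node to have a true child. The all-zero point is at distance $\ell$ from this $k$-CNF, and at least $(k-1)^\ell$ flips decrease the distance.

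We show that a self-bounding property nevertheless holds in exponential moment (Lemma~\ref{lem:key}). At distance zero and under the uniform distribution, this is a form of the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}; related bounds on moments of sensitivity appear in \cite{GSTW}. Our proof interleaves the clause-by-clause search of a Hamming ball \cite{Dantsin} with an encoding in the style of Razborov's proof of the switching lemma \cite{Razborov}. The passage from that lemma to tail bounds follows the entropy method of Boucheron, Lugosi and Massart \cite{BLM03,BLM13}.

\section{Problem Set Up}

This section fixes notation and describes the concept classes and distributions that we use. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

\subsection{Robust Learning}

For $x\in\cube$ and $J\subseteq[n]$, let $x\oplus J$ be $x$ with the coordinates in $J$ flipped, and write $x\oplus i$ when $J=\{i\}$. For nonempty $A\subseteq\cube$, let $d_A(x)$ be the Hamming distance from $x$ to $A$, and let
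\[
\Up_A(x)=\{i: d_A(x\oplus i)=d_A(x)+1\}.
\]
Let $B_\rho(x)$ be the Hamming ball of radius $\rho$ around $x$. The robust risk of a hypothesis $h$ with respect to a target $c$ and a distribution $D$ is
\[
\risk_\rho(h,c)=\Pr_{x\sim D}\big(\exists z\in B_\rho(x): h(z)\ne c(z)\big).
\]
It satisfies the triangle inequality, by a union bound, and $\risk_0$ is the standard risk. If the error region $A=\{h\ne c\}$ is nonempty, then $\risk_\rho(h,c)=\Pr(d_A\le\rho)$. A learner receives independent examples $(x,c(x))$ with $x\sim D$ and outputs a hypothesis.

\begin{definition}
A random variable $d\ge0$ with mean $m$ is \emph{$(\kappa,M)$-concentrated} if $\Var(d)\le2\kappa M$ and, for all $t>0$,
\[
\Pr(d\le m-t)\le \exp\Big(-\frac{t^2}{8\kappa M}\Big),\qquad
\Pr(d\ge m+t)\le \exp\Big(-\frac{t^2}{16\kappa M+8\kappa t}\Big).
\]
\end{definition}

The property is preserved when $\kappa$ or $M$ increases. We always have $M\ge m$, and we ignore the trivial case $M=0$.

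\subsection{Concept Classes and Distribution Families}

A $k$-CNF is a conjunction of clauses with at most $k$ literals each. We identify a formula with its set of satisfying assignments, which we call solutions. A $k$-decision list of length $r$ is a sequence $(K_1,v_1),\dots,(K_r,v_r)$, where each term $K_i$ is a conjunction of at most $k$ literals and $K_r$ is always true. It outputs the bit $v_i$ of the first satisfied term. After deleting repeated terms, $r\le(2n+1)^k$.

The inputs on which one list stops at its $i$th term and another at its $j$th term form a $k$-CNF. Hence, as observed in \cite{GKKW22}, the error region of two lists of length at most $r$ is a union of at most $r^2$ $k$-CNFs. Similarly, the error region of two decision trees with at most $r$ leaves is a union of at most $r^2$ $1$-CNFs.

A distribution $D$ is \emph{$\alpha$-log-Lipschitz} if $D(x\oplus i)\le\alpha D(x)$ for all $x$ and $i$. For $g>0$, let $\Ent(g)=\E[g\ln g]-\E g\ln\E g$, and let $\Ent_i(g)$ be the same quantity conditional on all coordinates other than $i$. We say that $D$ \emph{tensorizes with constant} $C\ge1$ if $\Ent(g)\le C\sum_i\E[\Ent_i(g)]$ for all $g>0$. Product distributions do so with $C=1$ \cite[Chapter 4]{BLM13}; weakly dependent examples are given in \cite{CMT}. Our proofs use only the following two properties.

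\begin{definition}
Given weights $q_1,\dots,q_n:\cube\to[0,1]$, put $u_A(x)=\sum_{i\in\Up_A(x)}q_i(x)$. A distribution $D$ is \emph{$\Lambda$-regular} with these weights, where $\Lambda\ge1$, if
\begin{enumerate}
\item[(R1)] $D(x\oplus J)\ge D(x)\prod_{i\in J}q_i(x)$ for all $x$ and $J$;
\item[(R2)] $\Ent(e^{\lambda d_A})\le\Lambda\,\lambda(e^\lambda-1)\,\E[u_Ae^{\lambda d_A}]$ for all nonempty $A$ and all $\lambda\in\mathbb R$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
Every product distribution is $1$-regular with $q_i(x)=\Pr_{z\sim D}(z_i\ne x_i)$. Every $\alpha$-log-Lipschitz distribution that tensorizes with constant $C$ is $C\alpha$-regular with $q_i=1/\alpha$.
\end{lemma}

The proof is standard and is given in Appendix~\ref{app:regular}. The biases of a product distribution may be arbitrary numbers in $[0,1]$.

\section{The Distance to the Satisfying Assignments of a $k$-CNF}

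In this section we prove our main theorem.

\begin{theorem}\label{thm:main}
Let $D$ be $\Lambda$-regular, let $A\ne\emptyset$ be a union of $r$ $k$-CNFs, and let $m=\E d_A$. Then $d_A$ is $(\kappa,M)$-concentrated with
\[
\kappa=4\Lambda k\ln(3k),\qquad M=m+\frac{\ln r}{\ln(3k)}.
\]
\end{theorem}

Taking $r=\Lambda=1$, and $t=m$ in the lower tail, gives the following.

\begin{corollary}
For every satisfiable $k$-CNF $\varphi$ and every product distribution $D$,
\[
\Var(d_\varphi)\le 8k\ln(3k)\,\E d_\varphi
\qquad\text{and}\qquad
\E d_\varphi\le 32k\ln(3k)\ln\frac1{D(\varphi)}.
\]
\end{corollary}

This also applies outside learning theory. Consider a random graph with independent edges of arbitrary probabilities, and a nonempty property defined by finitely many forbidden induced subgraphs. The property is a CNF of bounded width in the edge variables, so the edit distance to it has variance at most a constant times its mean. The optimal cost of correlation clustering is an example with $k=3$.

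The variance of $d_A$ is controlled by $u_A$, the weight of the flips that move a point away from $A$. We show that $u_A$ rarely exceeds $O(k\log 2k)\,d_A$. If many flips move $x$ away from $A$, then many sets $J$ of them can be made together in such a way that the falsified clauses reveal how to undo them. Thus $x$ has a short description given any one of many points $x\oplus J$, and such $x$ must have small total probability. We start with two preparatory lemmas.

\begin{lemma}\label{lem:nearest}
Let $y$ be a nearest point of $A$ to $x$. If $x_i\ne y_i$, or if $i\in\Up_A(x)$, then $y\oplus i\notin A$.
\end{lemma}

\begin{proof}
In the first case $y\oplus i$ is closer to $x$ than $y$ is. In the second, $y\oplus i$ is at distance $d_A(x)<d_A(x\oplus i)$ from $x\oplus i$.
\end{proof}

A set of vertices of a directed graph is \emph{acyclic} if it induces no directed cycle.

\begin{lemma}\label{lem:acyclic}
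Consider a loopless directed graph on a finite set $V$, with out-degrees at most $k-1$ and vertex weights $q_i\in[0,1]$. Then
\[
\sum_{J\subseteq V\text{ acyclic}}\ \prod_{i\in J}\frac{q_i}{2k}\ \ge\ \exp\Big(\frac1{4k}\sum_{i\in V}q_i\Big).
\]
\end{lemma}

\begin{proof}
For $W\subseteq V$, let $Z(W)$ be the sum restricted to $J\subseteq W$, so that $Z(\emptyset)=1$. Subsets of acyclic sets are acyclic, so removing one vertex from $W$ divides $Z(W)$ by at most $1+1/(2k)$.

Let $i\in W$, let $W'=W\setminus\{i\}$, and let $W''$ be $W'$ without the out-neighbours of $i$. Then $Z(W'')\ge(1+1/(2k))^{-(k-1)}Z(W')\ge e^{-1/2}Z(W')$. Adding $i$ to an acyclic subset of $W''$ leaves it acyclic. Therefore
\[
Z(W)\ge Z(W')+\frac{q_i}{2k}Z(W'')\ge\Big(1+\frac{0.3\,q_i}{k}\Big)Z(W')\ge e^{q_i/(4k)}Z(W'),
\]
using $e^{s/4}\le1+0.3s$ for $s\in[0,1]$. The claim follows by induction on $|W|$.
\end{proof}

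The next lemma is the core of the argument.

\begin{lemma}\label{lem:key}
If $D$ satisfies (R1) and $\varphi$ is a satisfiable $k$-CNF, then
\[
\E\exp\Big(\frac{u_\varphi}{4k}-\ln(3k)\,d_\varphi\Big)\le1.
\]
\end{lemma}

\begin{proof}
Order the clauses of $\varphi$, and order the variables within each clause. If $z$ is not a solution, let $C(z)$ be the first clause that it falsifies. Fix $\ell\ge0$. For each $x$ with $d_\varphi(x)=\ell$, we fix the following objects.

\medskip\noindent\emph{A repair path.}
Let $y$ be a nearest solution to $x$, and put $z_0=x$. For $t=1,\dots,\ell$, the point $z_{t-1}$ is at distance $t-1<\ell$ from $x$, so it is not a solution. Let $C_t=C(z_{t-1})$. Since $y$ satisfies $C_t$, this clause has a variable $i_t$ on which $z_{t-1}$ and $y$ differ. Put $z_t=z_{t-1}\oplus i_t$. Then $z_\ell=y$.

\medskip\noindent\emph{A directed graph.}
Let $V(x)$ consist of the elements of $\Up_\varphi(x)$ that occur in none of $C_1,\dots,C_\ell$. As the weights are at most $1$,
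\begin{equation}\label{eq:V}
\sum_{i\in V(x)}q_i(x)\ge u_\varphi(x)-k\ell.
\end{equation}
For $i\in V(x)$, Lemma~\ref{lem:nearest} gives a clause $F_i$ falsified by $y\oplus i$. It contains the variable $i$, because $y$ satisfies it. Draw an edge from $i$ to every other element of $V(x)$ that occurs in $F_i$. All out-degrees are at most $k-1$.

\medskip\noindent\emph{The encoding.}
Let $J\subseteq V(x)$ be acyclic. We claim that $(x,J)$ is determined by $x\oplus J$ and a word over the alphabet $[k]\times\{\mathsf{repair},\mathsf{undo}\}$ with $\ell$ repair letters and $|J|$ undo letters.

The decoder starts at $z=x\oplus J$. On reading a letter with first component $a$, it flips the $a$th variable of $C(z)$. At the end it takes $J$ to be the set of variables flipped by undo letters, and recovers $x$ from $x\oplus J$.

To construct the word, we maintain the invariant that the decoder's current point is $z=z_t\oplus J'$, where $t$ is the number of repair letters written and $J'\subseteq J$ is the set of variables not yet undone. We stop when $t=\ell$ and $J'=\emptyset$. Until then, there are two cases.
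\begin{enumerate}[(i)]
\item Suppose $t<\ell$. The clause $C_{t+1}$ is falsified by $z_t$ and has no variable in $J$, so it is falsified by $z$. If $C(z)=C_{t+1}$, write the repair letter that points to $i_{t+1}$. Otherwise $C(z)$ precedes $C_{t+1}=C(z_t)$, so $z_t$ satisfies it. It therefore has a variable in $J'$, and we write an undo letter pointing to such a variable.
\item Suppose $t=\ell$ and $J'\ne\emptyset$. As $J'$ is acyclic, some $i\in J'$ has no out-neighbour in $J'$. Then $z=y\oplus J'$ agrees with $y\oplus i$ on the variables of $F_i$, so $z$ is not a solution. Since $y$ satisfies $C(z)$, this clause has a variable in $J'$, and we write an undo letter pointing to such a variable.
\end{enumerate}
Each step preserves the invariant, which proves the claim.

\medskip\noindent\emph{Counting.}
There are $\binom{\ell+j}{j}k^{\ell+j}$ words with $\ell$ repair letters and $j$ undo letters. Since the encoding is injective and $D$ has total mass $1$,
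\[
\sum_{x:\,d_\varphi(x)=\ell}\ \sum_{J\subseteq V(x)\text{ acyclic}}\frac{D(x\oplus J)}{(2k)^{|J|}}
\ \le\ \sum_{j\ge0}\binom{\ell+j}{j}\frac{k^{\ell+j}}{(2k)^j}
\ =\ 2(2k)^\ell.
\]
By (R1), Lemma~\ref{lem:acyclic} and \eqref{eq:V}, the inner sum on the left is at least $D(x)\exp(u_\varphi(x)/(4k)-\ell/4)$. Multiplying by $e^{\ell/4}(3k)^{-\ell}$ and summing over $\ell$ gives
\begin{equation}\label{eq:14}
\E\exp\Big(\frac{u_\varphi}{4k}-\ln(3k)\,d_\varphi\Big)\le2\sum_{\ell\ge0}\Big(\frac{2e^{1/4}}3\Big)^\ell<14.
\end{equation}

\medskip\noindent\emph{Removing the constant.}
Apply \eqref{eq:14} to the conjunction of $N$ copies of $\varphi$ on disjoint variables, under $D^{\otimes N}$. This distribution satisfies (R1) with the original weights in each copy, and both $d$ and $u$ are sums over the copies. So the $N$th power of the left side of \eqref{eq:14} is below $14$ for every $N$, and the left side is at most $1$.
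\end{proof}

The last lemma converts an exponential moment of this kind into concentration.

\begin{lemma}\label{lem:entropy}
Let $D$ be $\Lambda$-regular and $A\neq\emptyset$. Suppose that $\E\exp(u_A/\tau-\beta d_A)\le e^b$, where $\Lambda\tau\ge1$, $\beta\ge1$ and $b\ge0$. Then $d_A$ is $(\kappa,M)$-concentrated with $\kappa=\Lambda\tau\beta$ and $M=\E d_A+b/\beta$.
\end{lemma}

\begin{proof}
Let $f=d_A+b/\beta\ge0$, so that $\E f=M$, and let $\psi(\lambda)=\ln\E e^{\lambda f}$. Let $Q$ be the distribution with density $e^{\lambda f-\psi(\lambda)}$ with respect to $D$. Then $\E_Qf=\psi'(\lambda)$, and the relative entropy of $Q$ with respect to $D$ is
\[
H=\lambda\psi'(\lambda)-\psi(\lambda)=\Ent(e^{\lambda d_A})\big/\E e^{\lambda d_A}.
\]
Jensen's inequality gives $\E_Qg\le H+\ln\E e^g$ for every function $g$. With $g=u_A/\tau-\beta d_A$, we obtain $\E_Qu_A\le\tau(H+\beta\psi'(\lambda))$. Since $\lambda(e^\lambda-1)\ge0$ and $\beta\ge1$, (R2) yields
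\begin{equation}\label{eq:H}
H\le\kappa\,\lambda(e^\lambda-1)\,\big(H+\psi'(\lambda)\big).
\end{equation}
Dividing by $\lambda^2$ and letting $\lambda\to0$ gives $\Var(f)/2\le\kappa M$.

Now let $0<|\lambda|\le1/(4\kappa)$. As $\kappa\ge1$, we have $\kappa\lambda(e^\lambda-1)\le\frac32\kappa\lambda^2\le\frac14$. So \eqref{eq:H} gives $H\le2\kappa\lambda^2\psi'(\lambda)$, that is,
\[
\big(\psi(\lambda)/\lambda\big)'\le2\kappa\,\psi'(\lambda).
\]
Note that $\psi(\lambda)/\lambda\to M$ as $\lambda\to0$.

For $\lambda>0$, integration gives $\psi(\lambda)/\lambda-M\le2\kappa\psi(\lambda)$, and hence
\[
\psi(\lambda)-\lambda M\le\frac{2\kappa M\lambda^2}{1-2\kappa\lambda}\le4\kappa M\lambda^2.
\]
Markov's inequality with $\lambda=t/(8\kappa M+4\kappa t)$ gives $\Pr(f\ge M+t)\le e^{-\lambda t+4\kappa M\lambda^2}\le e^{-\lambda t/2}$, which is the upper tail.

For $\lambda<0$, convexity gives $\psi'(\lambda)\le M$, and integration gives $\psi(\lambda)-\lambda M\le2\kappa M\lambda^2$. For $t\le M$, Markov's inequality with $\lambda=-t/(4\kappa M)$ gives the lower tail. For $t>M$, the event $f\le M-t$ is empty.
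\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A=\varphi_1\cup\dots\cup\varphi_r$, where we may assume that every $\varphi_a$ is satisfiable. For each $x$, choose $a$ with $d_A(x)=d_{\varphi_a}(x)$. Since $d_{\varphi_a}\ge d_A$ everywhere, $\Up_A(x)\subseteq\Up_{\varphi_a}(x)$. So Lemma~\ref{lem:key} gives
\[
\E\exp\Big(\frac{u_A}{4k}-\ln(3k)\,d_A\Big)\le\sum_{a=1}^r\E\exp\Big(\frac{u_{\varphi_a}}{4k}-\ln(3k)\,d_{\varphi_a}\Big)\le r.
\]
Apply Lemma~\ref{lem:entropy} with $\tau=4k$, $\beta=\ln(3k)$ and $b=\ln r$.
\end{proof}

\begin{remark}
The log-Lipschitz condition alone does not give concentration. The equal mixture of the product distributions with biases $1/3$ and $2/3$ is $2$-log-Lipschitz. Under it, the distance to a conjunction of $L$ positive literals is close to $L/3$ or to $2L/3$, each with probability about $1/2$.
\end{remark}

\section{A Sharp Threshold in the Adversary's Budget}

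We now apply these bounds to error regions, and then show that the window cannot be much narrower.

\begin{theorem}\label{thm:risk}
Let $h\ne c$, let $A=\{h\ne c\}$, and let $m=\E d_A$. Then $d_A$ is $(\kappa,M)$-concentrated in each of the following cases.
\begin{enumerate}[(a)]
\item $D$ is any product distribution and $h,c$ are $k$-decision lists. Here $\kappa=4k\ln(3k)$ and $M=m+2k\ln(2n+1)$. For decision trees with at most $r$ leaves, $\kappa=4\ln3$ and $M=m+2\ln r$.
\item $D$ is $\alpha$-log-Lipschitz and tensorizes with constant $C$, and $h,c$ are $k$-decision lists. Here $\kappa=16C\alpha k\ln(16\alpha^2k)$ and $M=m+1$.
\item $D$ is uniform and $h,c$ are $\mathsf{AC}^0$ circuits of size $S\ge2$ and depth $\Delta\ge2$. Here $\kappa=4\chi\ln(4\chi)$ with $\chi=O(\log S)^{\Delta-1}$, and $M=m+1$.
\end{enumerate}
In each case, for $0<\varepsilon<1$,
\begin{align*}
\risk_\rho(h,c)&\le\varepsilon&&\text{if }\ \rho\le m-\sqrt{8\kappa M\ln(1/\varepsilon)},\\
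\risk_\rho(h,c)&\ge1-\varepsilon&&\text{if }\ \rho\ge m+4\sqrt{\kappa M\ln(1/\varepsilon)}+8\kappa\ln(1/\varepsilon).
\end{align*}
\end{theorem}

In particular, weak robustness implies strong robustness at a slightly smaller budget. In case (a) with $k$ fixed, $\risk_{\log n}(h,c)\le0.99$ forces $m\ge\log n-O(\sqrt{\log n})$, and therefore $\risk_{0.9\log n}(h,c)\le n^{-\Omega(1)}$.

For cases (b) and (c) we need one more lemma. The \emph{sensitivity} $s_f(y)$ is the number of $i$ with $f(y\oplus i)\ne f(y)$. We write $s_A$ for the sensitivity of the indicator $\mathbf 1_A$.

\begin{lemma}\label{lem:sens}
Let $D$ be $\alpha$-log-Lipschitz and tensorize with constant $C$. Suppose that $h\ne c$ and that $\E e^{s_h/\chi}\le e$ and $\E e^{s_c/\chi}\le e$, where $\chi\ge1$. Then, for $A=\{h\ne c\}$, the distance $d_A$ is $(4C\chi\ln(4\alpha\chi),\,\E d_A+1)$-concentrated.
\end{lemma}

\begin{proof}
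Let $\sigma=1/(4\chi)$. Write each $x$ as $y\oplus T$, where $y$ is a nearest point of $A$. By Lemma~\ref{lem:nearest}, both $T$ and $\Up_A(x)$ consist of coordinates at which $\mathbf 1_A$ is sensitive at $y$. Also $D(x)\le\alpha^{|T|}D(y)$ and $s_A\le s_h+s_c$. Summing over $y$ and $T$, and then using the Cauchy--Schwarz inequality,
\[
\E\big[(\sigma/\alpha)^{d_A}e^{\sigma|\Up_A|}\big]\le\E\big[\mathbf 1_A(1+\sigma)^{s_A}e^{\sigma s_A}\big]\le\E e^{2\sigma(s_h+s_c)}\le e.
\]
With the weights $q_i=1/\alpha$ we have $|\Up_A|=\alpha u_A$. Apply Lemma~\ref{lem:entropy} with $\Lambda=C\alpha$, $\tau=4\chi/\alpha$, $\beta=\ln(4\alpha\chi)$ and $b=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Case (a) is Theorem~\ref{thm:main} applied to the decomposition of the error region in Section~2.2.

For (b), let $f$ be a $k$-decision list. Given $y$, let $K$ be the first term that $y$ satisfies, and let $V(y)$ be the set of sensitive coordinates of $f$ at $y$ that do not occur in $K$. For $i\in V(y)$, the point $y\oplus i$ still satisfies $K$, so it must satisfy an earlier term $F_i$, and this term contains $i$. Draw edges from $i$ to the other elements of $V(y)$ that occur in $F_i$.

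Let $J\subseteq V(y)$ be acyclic and $\emptyset\ne J'\subseteq J$. Some $i\in J'$ has no out-neighbour in $J'$, so $y\oplus J'$ satisfies $F_i$. The first term satisfied by $y\oplus J'$ therefore precedes $K$, and so has a variable in $J'$. Undoing such variables one at a time shows that $(y,J)$ is determined by $y\oplus J$ and a word in $[k]^{|J|}$. By Lemma~\ref{lem:acyclic} with weights $1/\alpha$,
\[
\E e^{|V|/(4\alpha k)}\le\sum_y\ \sum_{J\subseteq V(y)\text{ acyclic}}\frac{D(y\oplus J)}{(2k)^{|J|}}\le\sum_{j\ge0}2^{-j}=2.
\]
As $s_f\le|V|+k$, we get $\E e^{s_f/(4\alpha k)}\le2e^{1/4}<e$. Apply Lemma~\ref{lem:sens} with $\chi=4\alpha k$.

For (c), we use the criticality bound for $\mathsf{AC}^0$ \cite{Rossman,HMS}. It gives $1\le\chi_0=O(\log S)^{\Delta-1}$ with the following property for every circuit $f$ of size $S$ and depth $\Delta$. If each variable is independently left free with probability $p$, and is otherwise fixed uniformly, then the restricted function has decision-tree depth at least $t$ with probability at most $(p\chi_0)^t$.

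Take $p=1/(4\chi_0)$ and use a uniform point $y$ to set the fixed variables. The number $N$ of free coordinates at which $f$ is sensitive at $y$ is at most the depth of the restricted function. Hence $\E(1+p)^{s_f}=\E2^N\le\sum_{t\ge0}2^t4^{-t}=2$. Since $\ln(1+p)\ge p/2$, Lemma~\ref{lem:sens} applies with $\chi=8\chi_0$ and $\alpha=C=1$.

The bounds on $\risk_\rho(h,c)=\Pr(d_A\le\rho)$ follow by substitution in the two tail inequalities.
\end{proof}

\begin{theorem}\label{thm:window}
There is an absolute constant $c_1>0$ such that for every $k$ some satisfiable $k$-CNF $\varphi$ has $\Var(d_\varphi)\ge c_1k\,\E d_\varphi>0$ under the uniform distribution.
\end{theorem}

By the central limit theorem, conjunctions of many disjoint copies of this formula have arbitrarily large critical budget $m$ and a window of width $\Omega(\sqrt{km})$. The proof is in Appendix~\ref{app:window}. There we also show that removing the factor $\ln(3k)$ from Theorem~\ref{thm:main} would give optimal lower bounds for writing majority as a union of $k$-CNFs.

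\section{The Sample Complexity Exponent of Decision Lists}

In this section the distribution is uniform, and we denote it by $\mu$. Define
\[
\gamma_k=\sup_\varphi\frac{\log(1/\mu(\varphi))}{\E d_\varphi},
\]
where $\varphi$ ranges over the $k$-CNFs, on any number of variables, with $0<\mu(\varphi)<1$. This constant measures how rare a $k$-CNF can be, given the average number of flips needed to reach it.

\begin{theorem}\label{thm:sample}
Fix $k\ge1$ and $\eta>0$, and let $\rho=\rho(n)$ satisfy $\rho/\log\log n\to\infty$ and $\rho/n\to0$.
\begin{enumerate}[(i)]
\item There is a proper learner that, for every target $k$-decision list $c$, uses $\lceil2^{(\gamma_k+\eta)\rho}\rceil$ examples and with probability $1-o(1)$ outputs $h$ with $\risk_\rho(h,c)\le2^{-\Omega(\rho)}$.
\item For every learner, proper or not, that uses at most $2^{(\gamma_k-\eta)\rho}$ examples, there is a target $k$-decision list on which its expected robust risk is $1-o(1)$.
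\end{enumerate}
The implied constants depend only on $k$ and $\eta$.
\end{theorem}

The definition of $\gamma_k$ concerns only the mean of the distance, whereas the robust risk is its lower tail. Theorem~\ref{thm:main} lets us pass from one to the other with no loss in the exponent. We first estimate $\gamma_k$.

\begin{lemma}\label{lem:gamma}
We have $\gamma_1=2$. For every $k$, with $j=\lfloor\log k\rfloor+1$,
\[
\frac{j}{1-2^{-j}}\le\gamma_k\le\log k+\log\log(4k)+6.
\]
In particular, $\gamma_k\ge8/3$ for $k\ge2$.
\end{lemma}

\begin{proof}
A conjunction of $\ell$ literals on distinct variables has measure $2^{-\ell}$ and mean distance $\ell/2$, so $\gamma_1=2$. The Hamming code of length $2^j-1$ is defined by $j$ parity checks on $2^{j-1}\le k$ variables each, so it is a $k$-CNF. It has measure $2^{-j}$ and every other point is at distance $1$ from it. This gives the lower bound.

For the upper bound, $\mu$ satisfies (R1) with $q_i=1$. Keeping only the solutions of $\varphi$ in Lemma~\ref{lem:key} gives $\E[\mathbf 1_\varphi e^{s_\varphi/(4k)}]\le1$. Let $a=1/\log(4k)\le1/2$ and $\sigma=a/(4k)$. By Jensen's inequality, Lemma~\ref{lem:nearest} and H\"older's inequality,
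\[
\sigma^{\E d_\varphi}\le\E\sigma^{d_\varphi}\le\E\big[\mathbf 1_\varphi(1+\sigma)^{s_\varphi}\big]\le\E\big[\mathbf 1_\varphi e^{as_\varphi/(4k)}\big]\le\mu(\varphi)^{1-a}.
\]
So $\gamma_k\le\log(1/\sigma)/(1-a)\le(1+2a)\big(\log(4k)+\log\log(4k)\big)\le\log(4k)+\log\log(4k)+4$.
\end{proof}

We also use the compression theorem of Lovett, Wu and Zhang \cite{LWZ}: for every $k$-decision list $c$ and every $0<\delta<1$, there is a $k$-decision list $c'$ of length at most $(2+\frac1k\log\frac1\delta)^{O(k)}$ with $\mu(c\ne c')\le\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Write $\gamma=\gamma_k\ge2$ and $\kappa=4k\ln(3k)$. It suffices to treat $\eta\le1$.

\medskip\noindent\emph{Upper bound.}
Let $L>\rho$. A satisfiable $k$-CNF of measure at most $2^{-\gamma L}$ has mean distance $m\ge L$, by the definition of $\gamma$. The function $(m-\rho)^2/m$ is increasing for $m\ge\rho$. Applying Theorem~\ref{thm:main} to each $k$-CNF in the error region, we find that any $k$-decision lists $f,g$ of length at most $r$ satisfy
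\begin{equation}\label{eq:transfer}
\risk_0(f,g)\le2^{-\gamma L}\quad\Longrightarrow\quad\risk_\rho(f,g)\le r^2\exp\Big(-\frac{(L-\rho)^2}{8\kappa L}\Big).
\end{equation}

Let $L_0=C_0(\rho+\log n)$, where $C_0=C_0(k)\ge3$ is large enough that $(2n+1)^{2k}e^{-L_0/(32\kappa)}\le2^{-\rho}$. By the compression theorem there is a bound $r=(\rho+\log n)^{O_k(1)}=2^{o(\rho)}$ such that every target $c$ has an approximator $c'$ of length at most $r$ with $\risk_0(c,c')\le2^{-\gamma L_0}$. Using \eqref{eq:transfer} with the length bound $(2n+1)^k$ gives $\risk_\rho(c,c')\le2^{-\rho}$.

The learner draws $N=\lceil2^{(\gamma+\eta)\rho}\rceil$ examples. It outputs a consistent $k$-decision list $h$ of length at most $r$ if there is one, and a constant otherwise. Since $N2^{-\gamma L_0}\to0$, with probability $1-o(1)$ the list $c'$ is consistent with the sample.

Put $L=(1+\eta/(2\gamma))\rho$. The number of lists of length at most $r$ is $\exp(O(rk\log n))=\exp(2^{o(\rho)})$. The probability that one of them agrees with $c'$ on the sample and has standard risk above $2^{-\gamma L}$ with respect to $c'$ is at most
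\[
\exp\big(2^{o(\rho)}-N2^{-\gamma L}\big)\le\exp\big(2^{o(\rho)}-2^{\eta\rho/2}\big)=o(1).
\]
So with probability $1-o(1)$, \eqref{eq:transfer} gives $\risk_\rho(h,c')\le r^2e^{-\Omega(\rho)}=2^{-\Omega(\rho)}$. The triangle inequality proves (i).

\medskip\noindent\emph{Lower bound.}
We extend the indistinguishability argument of \cite{GKKW21,GKKW22}. Fix a $k$-CNF $\varphi$ whose ratio $\gamma'=\log(1/\mu(\varphi))/\E d_\varphi$ exceeds $\gamma-\eta/2$, and fix $\xi\in(0,1)$ with $(1-\xi)\gamma'\ge\gamma-\eta/2$. Let $\Phi$ be the conjunction of $\lfloor(1-\xi)\rho/\E d_\varphi\rfloor$ disjoint copies of $\varphi$. It has $O(\rho)$ variables and measure $O(2^{-(\gamma-\eta/2)\rho})$. By the law of large numbers, $\Pr(d_\Phi\le\rho)\to1$.

Fix an integer $B$. As $\rho=o(n)$, for large $n$ there are copies $\Phi_1,\dots,\Phi_B$ of $\Phi$ on disjoint variables. Each is a $k$-CNF, hence a $k$-decision list. With probability $1-o(1)$, a random $x$ has $0<d_{\Phi_a}(x)\le\rho$ for every $a$. For such $x$, a nearest solution of $\Phi_a$ lies in $B_\rho(x)$ and falsifies all the other copies. So no hypothesis agrees with two of the copies throughout $B_\rho(x)$. Consequently every $h$ satisfies
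\[
\frac1B\sum_{a=1}^B\risk_\rho(h,\Phi_a)\ge1-\frac1B-o(1).
\]
With probability $1-o(1)$, none of $2^{(\gamma-\eta)\rho}$ random points satisfies any $\Phi_a$. On this event the learner's output does not depend on which copy is the target. Its worst-case expected robust risk is thus at least $1-1/B-o(1)$. Since $B$ is arbitrary, (ii) follows.
\end{proof}

\section{Conclusion}

The distance to a $k$-CNF has fluctuations of the order of at most the square root of its mean, for fixed $k$, in any dimension and under any product distribution. This gives the robust risk of decision lists a sharp threshold in the adversary's budget. It also reduces their robust sample complexity under the uniform distribution to a single extremal constant.

Three questions remain. We have not determined $\gamma_k$ exactly for any $k\ge2$; it would be interesting to know whether Hamming codes are extremal when $k$ is a power of two. The largest ratio of variance to mean lies between $\Omega(k)$ and $O(k\log 2k)$, and Remark~\ref{rem:maj} relates this gap to circuit complexity. Finally, the learner of Theorem~\ref{thm:sample} searches over short lists, which takes quasi-polynomial time when $\rho=\log n$. We do not know whether the optimal exponent can be attained in polynomial time.

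\begin{thebibliography}{99}

\bibitem{BLM03} S.~Boucheron, G.~Lugosi and P.~Massart. Concentration inequalities using the entropy method. \emph{Annals of Probability} 31, 2003.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{CMT} P.~Caputo, G.~Menz and P.~Tetali. Approximate tensorization of entropy at high temperature. \emph{Annales de la Facult\'e des Sciences de Toulouse} 24, 2015.

\bibitem{Dantsin} E.~Dantsin, A.~Goerdt, E.~A.~Hirsch, R.~Kannan, J.~Kleinberg, C.~Papadimitriou, P.~Raghavan and U.~Sch\"oning. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. \emph{Theoretical Computer Science} 289, 2002.

\bibitem{DMM18} D.~Diochnos, S.~Mahloujifar and M.~Mahmoody. Adversarial risk and robustness: general definitions and implications for the uniform distribution. \emph{NeurIPS}, 2018.

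\bibitem{Friedgut} E.~Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. \emph{Journal of the AMS} 12, 1999.

\bibitem{GSTW} P.~Gopalan, R.~Servedio, A.~Tal and A.~Wigderson. Degree and sensitivity: tails of two distributions. arXiv:1604.07432, 2016.

\bibitem{G23} P.~Gourdeau. \emph{Sample Complexity of Robust Learning against Evasion Attacks}. DPhil thesis, University of Oxford, 2023. arXiv:2308.12054.

\bibitem{GKKW21} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska and J.~Worrell. On the hardness of robust classification. \emph{Journal of Machine Learning Research} 22, 2021.

\bibitem{GKKW22} P.~Gourdeau, V.~Kanade, M.~Kwiatkowska and J.~Worrell. Sample complexity bounds for robustly learning decision lists against evasion attacks. \emph{IJCAI}, 2022. arXiv:2205.06127.

\bibitem{HMS} P.~Harsha, T.~Molli and A.~Shankar. Criticality of $\mathsf{AC}^0$-formulae. \emph{CCC}, 2023.

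\bibitem{HJP} J.~H{\aa}stad, S.~Jukna and P.~Pudl\'ak. Top-down lower bounds for depth-three circuits. \emph{Computational Complexity} 5, 1995.

\bibitem{Hirsch} E.~A.~Hirsch. A fast deterministic algorithm for formulas that have many satisfying assignments. \emph{Logic Journal of the IGPL} 6, 1998.

\bibitem{LWZ} S.~Lovett, K.~Wu and J.~Zhang. Decision list compression by mild random restrictions. \emph{Journal of the ACM} 68, 2021.

\bibitem{MDM19} S.~Mahloujifar, D.~Diochnos and M.~Mahmoody. The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. \emph{AAAI}, 2019.

\bibitem{PPZ} R.~Paturi, P.~Pudl\'ak and F.~Zane. Satisfiability coding lemma. \emph{Chicago Journal of Theoretical Computer Science}, 1999.

\bibitem{Razborov} A.~Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In \emph{Feasible Mathematics II}, 1995.

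\bibitem{Rossman} B.~Rossman. Criticality of regular formulas. \emph{CCC}, 2019.

\bibitem{Tal95} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES} 81, 1995.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

For a product distribution with marginals $D_i$,
\[
D(x\oplus J)=\prod_{i\notin J}D_i(x_i)\prod_{i\in J}q_i(x)\ge D(x)\prod_{i\in J}q_i(x).
\]
For an $\alpha$-log-Lipschitz distribution, $D(x\oplus J)\ge\alpha^{-|J|}D(x)$. This proves (R1) in both cases.

For (R2), condition on an edge $\{x,x\oplus i\}$ of positive probability, and let $p_i(x)$ be the conditional probability of $x\oplus i$. If $d_A$ is constant on the edge, then $\Ent_i(e^{\lambda d_A})=0$. Otherwise name the endpoints so that $i\in\Up_A(x)$. By Jensen's inequality, the conditional entropy is at most the conditional covariance of $\lambda d_A$ and $e^{\lambda d_A}$, which equals
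\[
p_i(x)\big(1-p_i(x)\big)\,\lambda(e^\lambda-1)\,e^{\lambda d_A(x)}.
\]
The probability of the edge times $1-p_i(x)$ is $D(x)$. Summing over edges gives
\[
\sum_i\E\big[\Ent_i(e^{\lambda d_A})\big]\le\lambda(e^\lambda-1)\,\E\Big[e^{\lambda d_A(x)}\sum_{i\in\Up_A(x)}p_i(x)\Big].
\]
In the product case $p_i=q_i$ on the support of $D$. In the log-Lipschitz case $p_i\le1=\alpha q_i$. Tensorization now gives (R2). \qed

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

For $N$ uniform bits with sum $W$, let $Z_N=\max\{0,\lceil N/2\rceil-W\}$ be the distance to the majority set $\{W\ge N/2\}$. Then $\E Z_N\le\sqrt N$. By the central limit theorem, and since no $Z_N$ is constant, there is an absolute $c_0\in(0,1]$ with $\Var(Z_N)\ge c_0^2N$ for all $N\ge1$. We construct a $k$-CNF whose distance function approximates $Z_N$ for some $N=\Theta(k^2)$.

A single literal has $\Var(d)=\E d/2$, which proves the theorem for $k$ below any absolute constant. So assume that $k$ is large. Let $b=2^j-1$ be as large as possible subject to $5b\le k$, and put $t=\lfloor c_0^2b/4\rfloor\ge1$ and $N=tb$.

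Index a string of $b$ bits by the nonzero vectors of $\mathbb F_2^j$, and call the sum of the indices of its ones its \emph{syndrome}. The syndrome can be set to any of its $b+1$ values by at most one flip. A \emph{register} is a pair of such strings. Through its two syndromes it stores a number in $\{0,\dots,(b+1)^2-1\}$, which can be set arbitrarily by at most two flips.

The formula $\varphi$ has $t$ data blocks of $b$ bits, with sums $w_1,\dots,w_t$, and $t$ registers, with values $v_1,\dots,v_t$. Its constraints are
\[
v_1=w_1,\qquad v_i=v_{i-1}+w_i\quad(2\le i\le t),\qquad v_t\ge N/2.
\]
Each involves at most $5b\le k$ variables, so $\varphi$ is a $k$-CNF. The data bits of every solution lie in the majority set. Conversely, once the data bits lie in that set, at most $2t$ flips put the correct partial sums in the registers; these sums fit because $N\le b^2$. Hence
\[
Z_N\le d_\varphi\le Z_N+2t.
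\]
The difference $d_\varphi-Z_N$ has standard deviation at most $t\le c_0\sqrt N/2$. So $\Var(d_\varphi)\ge c_0^2N/4$, while $\E d_\varphi\le2\sqrt N$. The ratio is $\Omega(\sqrt N)=\Omega(k)$. \qed

\begin{remark}\label{rem:maj}
Suppose that $\Var(d_\varphi)=O(k)\,\E d_\varphi$ held for all $k$-CNFs and all product distributions. Let the majority set on $N$ bits be a union of $r\ge2$ $k$-CNFs, with $k\ge2$. Take a complete $k$-ary tree of depth $L=\lceil\log_kr\rceil$ and label its leaves by these formulas, using each at least once. Give each non-root node a variable that is $0$ with probability $1$, and let the $N$ data bits be uniform. Require the root and each true internal node to have a true child, and require each true leaf to imply its formula. This is a $(k+1)$-CNF whose distance function is almost surely $L+Z_N$. It would follow that $c_0^2N\le O(k)(L+\sqrt N)$, and so $r\ge k^{\Omega(N/k)}$ for $k=o(\sqrt N)$. This matches the upper bound obtained by guessing the sum of each block of $k$ bits, whereas the methods of \cite{HJP,PPZ} give $r\ge2^{\Omega(N/k)}$.
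\end{remark}

\end{document}
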